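# AFFINE SCALING WITH A FIXED STEP FRACTION IS NOT POLYNOMIAL FOR ANY POWER BARRIER OR QUASIBARRIER

Claude

*Autonomous unpublished manuscript*

Every interior point transformation function defines a scaling method, which repeatedly steps along the tangent field of its trajectory. For the logarithmic barrier this is Dikin's affine scaling method. We treat the whole power family, which also contains the inverse barrier and Hamala's square root quasibarrier.

For each member of the family we construct linear programs of binary length $n^{O(1)}$ on which the method, started at the centre of the feasible set, is still worse than a nonoptimal vertex after $2^n$ steps. Arithmetic is exact. The steps may be chosen in any way, provided that their relative length is bounded below and the fraction of the distance to the boundary is bounded away from one. This covers the usual short and long step rules with any fixed fraction. For the logarithmic barrier the lower bound on the step length cannot be dropped.

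## 1 Introduction

Consider the *linear programming problem*

$$\operatorname{Min}\{c^Tx \mid g_i(x)=a_i^Tx-b_i\ge 0\quad (i=1,\dots,m)\},\qquad x\in R^N. \tag{1}$$

We assume that $c\ne0$ and that the feasible set is bounded and contains a point where all $g_i$ are positive. For $\beta>0$ put

$$T(x,r)=c^Tx+rG(x),\qquad G(x)=\sum_i\Gamma[g_i(x)],\qquad \Gamma'(\xi)=-\xi^{-\beta}.$$

This family consists of:

a) the power *quasibarriers* of Hamala [1] for $\beta<1$, with the square root at $\beta=1/2$;

b) the *logarithmic barrier* for $\beta=1$;

c) the *inverse barriers* [2] for $\beta>1$.

The minimum points $x(r)$ of $T$ solve the Kuhn-Tucker conditions with complementarity perturbed to $u_ig_i^\beta=r$ ([1], Section 6). Their trajectory begins at the minimum point of $G$, which we call the *centre*. Its derivative with respect to $1/r$ is

$$d(x)=-H(x)^{-1}c,\qquad H=\nabla^2G=\beta\sum_i g_i^{-1-\beta}a_ia_i^T .$$

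This is also the limiting Newton direction for $T$ as $r\downarrow0$. The *scaling method* is the iteration

$$x^+=x+\alpha\, d(x),\qquad \alpha>0. \tag{2}$$

Let $\rho_i=1-g_i(x^+)/g_i(x)$. Norms are Euclidean. We require only that, for a fixed $\lambda\in(0,1)$, every step has the *step property*

$$\text{(S)}\qquad \|\rho\|\ge\lambda,\qquad \max_i\rho_i\le1-\lambda .$$

For fixed $\delta\in(0,1)$, the short step $\|\rho\|=\delta$, the long step $\max\rho_i=\delta$ and the rule $\max|\rho_i|=\delta$ all have this property.

For $\beta=1$, iteration (2) is the affine scaling method of Dikin [3], rediscovered in [4] and [5]. Taking the slacks as variables gives its usual standard form. Other powers and kernels are studied in [6] and [7]. The long step method converges for $\delta\le2/3$ [8], and it can fail for $\delta=0.999$ [9].

The closest earlier result on its complexity is due to Megiddo and Shub [10]. They showed that *continuous* trajectories which start close enough to the boundary can pass near all vertices of a Klee-Minty cube [11]. This says nothing about a start at the centre, where the continuous trajectory is the central path. The exponential bounds of [12] and [13] use coefficients of exponential length and concern strong polynomiality. As far as we know, the first two of the following questions have remained open.

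*Question 1.* Is affine scaling with a fixed step fraction polynomial when it starts at the centre?

*Question 2.* Quasibarrier trajectories converge faster in the parameter [1]. Does a power quasibarrier, or another power barrier, give a polynomial scaling method under (S)?

*Question 3.* Can a much shorter step change the answer?

Theorem 9 answers Questions 1 and 2 in the negative. Theorem 10 answers Question 3 in the affirmative for $\beta=1$.

The construction exploits the error of discretization. Take $\beta=1$ and two constraints with equal slack, one being approached and the other left at the same rate. The continuous motion leaves $1/g_1+1/g_2$ unchanged to first order. A step with $\rho_1=-\rho_2=\delta$ multiplies this sum by $1/(1-\delta^2)$. An iterate sliding along a polygon is therefore pressed exponentially close to the boundary. A related effect on curved boundaries appears in Muramatsu's semidefinite counterexample [14].

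Sections 2 and 3 quantify this effect. In Section 4 we attach polygons to a Klee-Minty cube so that the iterate is pressed against the facets which it must not yet leave. In Section 5 two further polygons lead it from the centre to the beginning of the long path.

## 2 Depths and Multiplier Estimates

Fix $\beta$ and $\lambda$. The letter $C$ denotes large constants depending only on them, and $a\asymp b$ means $a/C\le b\le Ca$. Exponents written $O(1)$ depend at most on $\beta$. The integer $n$ is always sufficiently large.

Define the *depth* and the *multiplier estimate* of a constraint by

$$D_i=g_i^{-\beta},\qquad y_i=-\beta g_i^{-1-\beta}a_i^Td .$$

Then

$$\sum_i y_ia_i=c,\qquad \rho_i=\frac{\alpha y_i}{\beta D_i},\qquad D_i^+=D_i(1-\rho_i)^{-\beta}. \tag{3}$$

A step lowers the objective by $\alpha c^TH^{-1}c$. The sum of the numbers $\alpha$ over a sequence of steps is called its *duration*.

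**Lemma 1.** Under (S):

a) $D_i^+\ge D_i+\alpha y_i$, $\ |D_i^+-D_i|\le C\alpha|y_i|$ and $D_i^+\le CD_i$.

b) If $y_i\ge0$, then $\alpha y_i\le\beta D_i$ and $D_i^+\ge D_i+\alpha y_i+(\alpha y_i)^2/(2D_i)$.

c) If $y_i\le0$, then $g_i^+=g_i+\alpha|y_i|g_i^{1+\beta}/\beta$.

**Proof.** The function $(1-\rho)^{-\beta}$ is increasing and convex. It and its derivative are bounded on $(-\infty,1-\lambda]$. For $\rho\ge0$ it is at least $1+\beta\rho+(\beta\rho)^2/2$. All statements now follow from (3). Q.E.D.

To position the centre we shall add some *ballast constraints*. These are positive on the whole feasible set. Their total contribution to $H$ has norm at most $1$, and their total contribution to $\|\rho\|^2$ is at most $\|x^+-x\|^2$. The remaining constraints are called *ordinary*.

At a nondegenerate vertex $v$, the $N$ vanishing constraints form the *basis* $B$, with matrix $A_B$. The *reduced costs* $s_b$ are defined by

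$$c^Tx=c^Tv+\sum_{b\in B}s_bg_b(x). \tag{4}$$

A basic constraint is *improving* if $s_b<0$.

**Definition.** A nondegenerate vertex $v$ is *$\Lambda$-regular* if each of the following is at most $\Lambda$:

- the number of ordinary constraints and the norms of their gradients;
- the diameter of the feasible set, $\|c\|$ and $\|A_B^{-1}\|$;
- $1/g_i(v)$ for ordinary $i\notin B$;
- $|s_b|$ and $1/|s_b|$ for $b\in B$.

Multiplying $c$ by a positive number does not change the possible sequences of iterates. We may therefore normalize $c$ differently on different parts of a path.

## 3 The Passage from a Vertex to its Neighbour

**Lemma 2.** There are $\gamma_1>4\beta$ and $\gamma_2\ge\gamma_1+4$, depending only on $\beta$, and a constant $C_0$ with the following property.

Let $C_0\le\Lambda\le\Lambda'$. Let $v$ be $\Lambda$-regular with basis $B$, and let $k,l\in B$ satisfy $s_k<0<s_l$. Suppose that releasing $k$ leads to a $\Lambda'$-regular vertex $v'$, whose new basic constraint is $l'$. For an iterate with depths $D_b$ put

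$$\theta=D_k/|s_k|,\qquad X=(\ln D_k)^{C_0},$$

and assume:

(H1) $\Lambda^{\gamma_1}\le D_l\le s_l\theta$;

(H2) $D_b\ge\Lambda'^{\gamma_2}$ for all $b\in B\setminus\{l\}$;

(H3) $D_b\ge4X\theta|s_b|$ for all improving $b\ne k$.

Then there are $\tau\in[\theta/2,X\theta]$ and a later iterate whose depths $D'$ satisfy:

a) $D_b+s_b\tau/2\le D_b'\le D_b+C_0s_b\tau$ if $s_b>0$;

b) $|D_b'-D_b|\le2|s_b|\tau$ if $s_b<0$ and $b\ne k$;

c) $\Lambda'^{\gamma_1}\le D'_{l'}\le\Lambda'^{\gamma_1+1}$;

d) if $W\ge1$ and $\sum_{b\in B\setminus\{k,l\}}(\theta s_b/D_b)^2\le W$, then

$$D_l'\ge\Big(1+\frac1{C_0W}-\frac4\Lambda\Big)s_l\theta .$$

**Proof.** Put $\Omega=\Lambda^{\gamma_1}$. The *stay* is the maximal initial sequence of steps which start at points where all depths in $B$ are at least $\Omega$. A superscript $0$ marks initial values.

**I. Estimates during the stay.** At such a point $\|x-v\|\le\Lambda^2\Omega^{-1/\beta}$. For large $\gamma_1$ the other ordinary slacks are therefore at least $1/(2\Lambda)$. The contribution $H'$ of all nonbasic constraints to $H$ then has norm $\Lambda^{O(1)}$. We have

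$$A_B^T(y_B-s)=H'd,\qquad \|d\|\le\Lambda\|A_Bd\|\le\frac{\Lambda\|y_B\|}{\beta\Omega}.$$

Also, the nonbasic part of $\rho$ has norm at most

$$\Lambda^{O(1)}\|x^+-x\|\le\Lambda^{O(1)}\Omega^{-1/\beta}\|\rho_B\|.$$

Thus we can fix $\gamma_1$ so that, throughout the stay,

$$|y_b-s_b|\le|s_b|/\Lambda\quad(b\in B),\qquad \|\rho_B\|\ge\lambda/2. \tag{5}$$

**II. The duration $\tau$ of the stay.** Let $t$ be the duration so far. By (H1) and Lemma 1 we have $D_l\le s_l(\theta+Ct)$, and hence $\alpha\le C(\theta+t)$.

Cut the stay into consecutive blocks, closing a block as soon as its duration reaches $2\beta\theta$. Each block multiplies $\theta+t$ by at most $C$. By Lemma 1c and (5), a closed block raises $w=g_k/g_k^0$ to at least $w(1+w^\beta)$. After $j\ge1$ closed blocks, therefore,

$$\ln w\ge(1+\beta)^{j-1}\ln2 .$$

While the stay continues, $w^\beta\le D_k^0$. So there are at most $C\ln\ln D_k^0$ blocks, and $\tau\le X\theta$ for large $C_0$. The number of steps is finite, since (3) and (5) bound $\alpha$ from below.

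By (H3), each improving constraint other than $k$ keeps at least half of its depth. Depths with $s_b>0$ increase. Hence the stay ends with $D_k<\Omega$, and Lemma 1a gives

$$\tau\ge\frac{D_k^0-\Omega}{(1+1/\Lambda)|s_k|}\ge(1-2/\Lambda)\theta. \tag{6}$$

**III. The gain from discretization.** Assume the condition in d), and consider the step during which $t$ passes $\theta/2$. If it begins at $t\le\theta/4$, then $\alpha\ge\theta/4$. Otherwise, at its beginning,

$$D_l\ge s_l\theta/8,\qquad D_k\ge|s_k|\theta/4,\qquad D_b\ge D_b^0/2\quad(b\ne k,l).$$

Then (3) and (5) give $\lambda^2/4\le CW\alpha^2/\theta^2$. In both cases $\alpha^2\ge\theta^2/(CW)$.

At the beginning of this step $D_l\le Cs_l\theta$. Its quadratic term in Lemma 1b is thus at least $s_l\theta/(CW)$. Adding the linear terms of all steps and using (6), we find that at the end of the stay

$$D_l\ge\big(1-3/\Lambda+1/(CW)\big)s_l\theta. \tag{7}$$

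**IV. The motion along the edge.** At the end of the stay all depths in $B\setminus\{k\}$ are at least $\Lambda'^{\gamma_2-3}$. Moreover $D_{l'}\le C(2\Lambda)^\beta<\Lambda'^{\gamma_1}$. Follow the method until $D_{l'}\ge\Lambda'^{\gamma_1}$ for the first time. We show by induction that the depths in $B\setminus\{k\}$ remain at least $\Lambda'^{\gamma_2-4}$. Below, $Z$ denotes powers of $\Lambda'$ whose exponents do not depend on $\gamma_2$, and $\gamma_2$ is taken large.

Under the induction hypothesis, the terms of (4) with $b\ne k$ total at most $\Lambda^2\Lambda'^{-(\gamma_2-4)/\beta}$ in absolute value. Since the objective decreases, $g_k$ remains at least $\Omega^{-1/\beta}/2$.

The iterate is within $\Lambda^2\Lambda'^{-(\gamma_2-4)/\beta}$ of a point of the line $vv'$. Both $g_k$ and $g_{l'}$ are positive at that point, so it lies on the edge. All ordinary slacks outside $B\cup\{l'\}$ are consequently at least $1/(2\Lambda')$.

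It follows that the constraints outside $B\setminus\{k\}$ contribute a matrix of norm at most $Z$ to $H$. For the edge direction $e$ with $a_k^Te=1$ we obtain

$$c^TH^{-1}c\ge\frac{s_k^2}{e^THe}\ge\frac1Z .$$

The objective can fall by at most $\Lambda^2$. So the duration of this motion, including the current step, is at most $Z$.

The basic slacks are at most $\Lambda^2$, so $H\succeq I/Z$ and $\|d\|\le Z$. Solving the first equation of (3) now gives $|y_b|\le Z$ for $b\in B\setminus\{k\}$. By Lemma 1a these depths change by at most $Z$ in total. This closes the induction.

The motion ends after finitely many steps because $\lambda\le\|\rho\|\le\alpha Z$. Lemma 1a gives c). Finally, $Z\le|s_b|\theta/(2\Lambda)$ for every $b\in B$. Statements a), b) and d) therefore follow from Lemma 1 and (5)–(7). Q.E.D.

We call one application of Lemma 2 a *pivot*.

**Remark.** After a pivot, $l'$ has a positive reduced cost at $v'$. By c), condition (H1) for the next pivot, with $l'$ in the role of $l$, follows from (H2). Along a path we thus need to check (H1) only once.

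**Remark.** Let $\mathcal L$ be the logarithm of the largest basic depth. One pivot increases $\mathcal L$ by at most

$$C(\ln\Lambda'+\ln\mathcal L). \tag{8}$$

## 4 A Program with a Long Path

Put

$$E=2^{n^2},\qquad K=n^3,\qquad \eta=E^{-3},\qquad \mu=E^{-3Kn}.$$

We begin with the Klee-Minty cube on which the following slacks are nonnegative:

$$p_0=x_0,\quad q_0=1-x_0,\qquad p_j=x_j-\tfrac14x_{j-1},\quad q_j=1-x_j-\tfrac14x_{j-1}\quad(j=1,\dots,n).$$

On this cube $p_j+q_j\ge1/2$.

We add a list of *pumps* $e=1,\dots,P$. Each has a *target* $\phi_e$ and a *strength* $\zeta_e$. For each $j\ge1$ and each of the two targets $p_j,q_j$, the list contains one consecutive block of pumps with strengths

$$E^{-8},E^{-7},\dots,E^{2Kj-1},E^{2Kj},E^{2Kj-1},\dots,E^{-7},E^{-8}. \tag{9}$$

Thus $P=O(n^5)$. Pump $e$ has its own variable $z_e$ and the breakpoints

$$\chi_{e,i}=\frac1P\Big(e-1+\frac{i+1}{K+2}\Big),\qquad i=0,\dots,K.$$

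Its constraints, called *pieces*, are

$$g_{e,i}=z_e-\frac\mu{\zeta_e}\sum_{i'<i}(x_0-\chi_{e,i'})+\varepsilon_i\phi_e\ge0,\qquad i=0,\dots,K+1.$$

Here $\varepsilon_i=0$ for the two *outer* pieces $i=0,K+1$, and $\varepsilon_i=1$ for the remaining, *inner*, pieces. The program $\mathcal P_0$ minimizes

$$4^nx_n-(1-\eta)x_0+\sum_e\zeta_ez_e \tag{10}$$

subject to all these constraints.

To describe the path, choose an *active slack* $\ell_j\in\{p_j,q_j\}$ for each $j\ge1$. Put $\sigma_j=1$ if $\ell_j=p_j$ and $\sigma_j=-1$ otherwise, and let $\pi_j=\sigma_j\cdots\sigma_n$. Since $x_j=\text{const}+\sigma_j(x_{j-1}/4+\ell_j)$, the objective equals

$$\text{const}+(\pi_1-1+\eta)x_0+\sum_{j\ge1}4^j\pi_j\ell_j+\sum_e\zeta_ez_e. \tag{11}$$

A *sweep* keeps all $\ell_j=0$ and keeps every $z_e$ as small as possible. It moves $x_0$ from $0$ to $1$ if $\pi_1=-1$, and from $1$ to $0$ if $\pi_1=1$. Its intermediate vertices are called *corners*. There are two kinds of pump on a sweep.

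- A pump with an active target has $K+1$ corners, at its breakpoints. We call the first one met its *entry* and the last one its *exit*.
- A pump with an inactive target has $\phi_e\ge1/2$, so its inner pieces are positive. It has one corner, where its outer pieces meet.

After a sweep the path makes a *flip*. It takes the least $j$ with $\pi_j=-1$ and moves along the cube edge which exchanges $p_j$ and $q_j$. This reverses the signs $\pi_1,\dots,\pi_j$. The next sweep follows.

The path begins at the vertex $v_0$ with $x_0=0$, $z=0$ and all $\pi_j=-1$. Let $B_0$ be its basis. The signs behave as a binary counter, so the path contains $2^n$ sweeps.

By (11), the slope $\kappa$ of the objective with respect to $x_0$ on an edge of a sweep is $\pi_1-1+\eta$ plus a number in $[0,P(K+1)\mu]$. Hence

$$\eta\le\kappa\le2\eta\quad\text{if }\pi_1=1,\qquad -2\le\kappa\le-1\quad\text{if }\pi_1=-1. \tag{12}$$

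**Lemma 3.** The vertices of the path are nondegenerate. Their reduced costs are nonzero and are as follows.

a) If pump $e$ has a single basic piece, that piece is outer and has reduced cost $\zeta_e$.

b) At a corner of pump $e$, let $k$ be the piece to be released and $l$ the piece just reached. Then $s_k<0$ and

$$s_k+s_l=\zeta_e,\qquad |s_k|\ge\frac{\eta\zeta_e}{(K+1)\mu}\ge E,\qquad |s_k|\le s_l\le2|s_k|.$$

c) The reduced cost of $\ell_j$ is $4^j\pi_j$ minus the sum of the reduced costs of the basic inner pieces with target $\ell_j$.

d) When basic, $p_0$ has reduced cost $\kappa$ and $q_0$ has reduced cost $-\kappa$.

**Proof.** Different pumps have their corners in disjoint subintervals of $(0,1)$. At $x_0=0$ or $x_0=1$, exactly one piece of each pump vanishes, whatever the nonnegative value of its target. This proves nondegeneracy and shows that flips are edges.

Compare (4) with (11) in the coordinates $x_0,\ell_1,\dots,\ell_n,z$. This gives a), c), d) and the equation in b). On the edge leaving a corner, the released piece grows at rate $\mu/\zeta_e$ or $(K+1)\mu/\zeta_e$ per unit change of $x_0$. The objective falls at rate $|\kappa|\ge\eta$. The rest of b) follows.

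The sum in c) is zero, a power of $E$, or at least $E$ in absolute value. Since $1<4^j<E$, the result is nonzero. Q.E.D.

We shall use this path inside a larger bounded program with $n^{O(1)}$ variables. For the rest of this section we assume the following about that program.

- The bases and reduced costs along the path are those of Lemma 3, except that every basis also contains a fixed set of *extra constraints*.
- The reduced cost of each extra constraint is positive and varies by a factor of at most $2$ along the path.
- All vertices of the path are $\Lambda$-regular, where $E^{10}\le\Lambda\le2^{n^{O(1)}}$.
- The basic depths at the start are at most $2^{n^{O(1)}}$.

We apply Lemma 2 with $\Lambda'=\Lambda$. There are $2^nn^{O(1)}$ pivots, so (8) gives $\mathcal L\le3^n$ by induction. At every pivot, therefore,

$$X\le3^{C_0n}\le E^{1/2}.$$

**Definition.** Consider the iterate produced by the pivot which releases $p_0$ or $q_0$ at the start of a sweep. We call it *prepared at scale $t$* if $t\ge\Lambda^{\gamma_2+2}$ and:

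(P1) $E^{-4}t\le D(\ell_j)\le E^{2Kj}t$ for all $j$;

(P2) the retained outer piece of each pump $e$ has depth between $E^{-1}\zeta_et$ and $E\zeta_et$;

(P3) each extra constraint has depth at least $E^{-4}t$ times its largest reduced cost on the path.

**Lemma 4.** From an iterate prepared at scale $t$, the method makes all remaining pivots of the sweep. At its end the basic piece of pump $e$ has depth between $E^{-2}\zeta_et$ and $E^{K+2}\zeta_et$, and

$$E^{2Kj}t\le D(\ell_j)\le E^{2Kj+K+3}t\qquad(j=1,\dots,n). \tag{13}$$

**Proof.** We establish the following estimates together, by induction along the sweep.

**I. The sweep has small duration.** At a corner, Lemmas 2a and 3b give

$$D_k/4\le D_l'\le ED_k/2. \tag{14}$$

Pump $e$ reaches its first corner with depth at most $2E\zeta_et$, as is confirmed below. Its depth therefore never exceeds $E^{K+2}\zeta_et$. By Lemma 3b each corner has $X\theta\le E^{K+6}\mu t$. Summing over the corners up to and including the current one gives

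$$\sum X\theta\le E^{K+7}\mu t\le E^{-2Kn-10}t. \tag{15}$$

So the depth of a pump increases by at most $E^{-9}\zeta_et$ while it is not at a corner. This confirms the bound at its first corner.

Except at entries and exits of its own pumps, $\ell_j$ has reduced cost at most $2E^{2Kn}$ in absolute value. At all such corners together its depth changes by at most $E^{-9}t$. Part III shows that $D(\ell_j)\ge E^{-5}t$ throughout. Hence $\ell_j$ satisfies (H3) at these corners.

**II. The action of one pump.** Let pump $e$ have the active target $\ell_j$, and suppose that before its entry

$$D(\ell_j)\ge E^3\zeta_et. \tag{16}$$

At the entry, the reduced cost of $\ell_j$ is negative and at most $3|s_k|$ in absolute value. Since $12XD_k\le E^2\zeta_et$, condition (H3) holds. The target loses at most $E^2\zeta_et$ of its depth.

At each of the next $K-1$ corners, (15), (P2) and (P3) give $\theta|s_b|/D_b\le E^{-4}$ for all basic $b\ne k,l$. Lemma 2d applies with $W=1$. As $s_l\ge|s_k|$, it gives

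$$D_l'\ge\big(1+1/(2C_0)\big)D_k .$$

Since $K=n^3$ and $E=2^{n^2}$, this and (14) show that the piece released at the exit has

$$8E^5\zeta_et\le D_k\le E^{K+1}\zeta_et .$$

At the exit the reduced cost of $\ell_j$ lies between $|s_k|/2$ and $2|s_k|$. By Lemma 2a the target gains between $D_k/8$ and $ED_k$. Its gain is thus between

$$E^5\zeta_et\quad\text{and}\quad E^{K+2}\zeta_et, \tag{17}$$

which exceeds its loss at the entry.

**III. The action of a block.** The sequence (9) reads the same in both directions. Its first pump satisfies (16) by (P1) and part I. Consecutive strengths differ by a factor $E$, so (17) supplies (16) for each following pump. No entry removes more than a fraction $1/E$ of the target's depth, and the exit more than restores it. In particular $D(\ell_j)\ge E^{-5}t$ at all times.

The strongest pump gives the lower bound in (13). Summing (17) over the block gives the upper bound.

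The depth of a pump can fall only at its entry, its exit or its single corner, each time by a factor of at most $4$. It therefore stays above $E^{-2}\zeta_et$. All depths required in (H2) are thus at least $\Lambda^{\gamma_2}$. Q.E.D.

**Lemma 5.** Suppose that some $\pi_j=-1$ at the end of the sweep in Lemma 4. Then the method makes the flip and the first pivot of the next sweep. The resulting iterate is prepared at some scale $t'\ge t$.

**Proof.** Let $j$ be the least index with $\pi_j=-1$. The improving constraints are exactly the $\ell_i$ with $\pi_i=-1$. For the release of $\ell_j$, (13) gives

$$E^{2Kj-1}t\le\theta/2\le X\theta\le E^{2Kj+K+4}t .$$

For $i>j$ it also gives $D(\ell_i)\ge E^{K-4}X\theta$. Hence (H3) holds and the flip is made, with some $\tau\ge E^{2Kj-1}t$. By Lemma 2, after the flip:

- the basic piece of pump $e$ has depth $\asymp\zeta_e\tau$;
- the basic one of $p_0,q_0$ has depth $\asymp|\kappa|\tau$, where $\kappa$ is the old slope;
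- $\tau\le D(\ell_i)\le C4^n\tau$ for $i<j$;
- $D(\ell_i)\ge E^{K-5}\tau$ for $i>j$.

The flip reverses $\pi_1$, so $p_0$ or $q_0$ is now improving. Let $\theta',X',\tau'$ refer to its release.

*Case $j\ge2$.* By (12), $\theta'\asymp E^{-3}\tau$. The slacks $\ell_i$ with $i<j$ are now improving. However, $4X'\theta'4^n\le\tau$, so (H3) holds and each of them keeps at least half of its depth. The new $\ell_j$ acquires a depth between $E^{-4}\tau$ and $\tau$. Put $t'=\tau$.

*Case $j=1$.* Now $\theta'\asymp E^3\tau$, so $X'\theta'\le E^4\tau$. Every other improving constraint is an $\ell_i$ with $i>1$, and (H3) holds for it. We have $\tau'\ge\tau$, and the new $\ell_1$ acquires depth $\asymp\tau'$. Put $t'=\tau'$.

In both cases the listed bounds give (H2). Together with Lemma 2 they also give (P2), (P3) and the lower bounds in (P1). Finally, $t'\ge E^{2K-1}t$, so for all $i$

$$D(\ell_i)\le E^{2Ki+K+3}t+C4^nt'\le E^{2Ki}t' .$$

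Q.E.D.

Define weights on $B_0$ by

$$\omega(p_0)=\eta,\qquad \omega(\ell_j)=1,\qquad \omega(g_{e,0})=\zeta_e. \tag{18}$$

**Corollary 6.** Suppose that an iterate has $D_b\asymp\omega_bt$ for $b\in B_0$, where $t\ge\Lambda^{\gamma_2+2}$. Suppose also that it satisfies (H1) and (H2) at $v_0$, with $k=p_0$ and with $l$ an extra constraint. Then the method makes every pivot of the path.

**Proof.** Here $\theta\asymp E^{-3}t$, so (H3) holds. By Lemma 2 the first pivot produces an iterate prepared at scale $t$. Now apply Lemmas 4 and 5 alternately. Q.E.D.

## 5 The Lower Bound from the Centre

Corollary 6 requires exponentially large depths in prescribed proportions. The following construction makes the method produce them itself.

Take a program with objective $c^Tx$ and a path of nondegenerate vertices with nonzero reduced costs. Let $v_0$ be the first vertex and $B_0$ its basis. Choose weights $\omega_b\in(0,1]$ for $b\in B_0$ and an integer $J\ge3$. The *extension* of the program has two new variables $\xi,\nu$ and the constraints

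$$f_i=\nu-i\xi+\tfrac12i(i-1)\ge0\quad(i=0,\dots,J),\qquad h=J-\xi+\sum_{b\in B_0}\omega_bg_b\ge0,$$

$$g_b\ge0\quad(b\in B_0),\qquad g_i+h\ge0\quad(i\notin B_0).$$

Its objective is $h+f_J/J+\epsilon c^Tx$. We choose a rational $\epsilon>0$ such that $\epsilon\|c\|\le1$ and $\epsilon\sum_b|s_b|\le\frac14\min_b\omega_b$ at every vertex of the old path.

The old path lies in the face $h=f_J=0$, where the other $f_i$ are at least $1$. Its reduced costs are multiplied by $\epsilon$. The constraint $f_J$ has reduced cost $1/J$, and that of $h$ lies in $[\frac34,\frac54]$. So these two are extra constraints in the sense of Section 4.

Since $f_i-f_{i+1}=\xi-i$, the old path is now preceded by the vertices

$$w_i:\quad x=v_0,\quad \xi=i,\quad f_i=f_{i+1}=0\qquad(i=0,\dots,J-1).$$

At $w_i$ every nonbasic slack is at least $1$. The reduced costs there are

$$s(f_i)=-\Big(2-\frac{i+1}J\Big),\qquad s(f_{i+1})=2-\frac iJ,\qquad \tfrac34\omega_b\le s_b\le\tfrac54\omega_b\quad(b\in B_0). \tag{19}$$

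Releasing $f_i$ leads to the next vertex. The last of these edges ends at $v_0$, where $h$ becomes basic.

**Lemma 7.** Suppose that $w_0,\dots,w_{J-1},v_0$ occur in a bounded program of large dimension $N$, with the above bases and reduced costs apart from possible extra constraints. Let the $w_i$ be $\Lambda$-regular and $v_0$ be $\Lambda'$-regular, where $N^2\le\Lambda\le\Lambda'$.

Let an iterate satisfy (H1) and (H2) for the pivot from $w_0$ to $w_1$. Let the depths of $f_0$, $f_1$ and all $b\in B_0$ be $\asymp D^*$, where $D^*\ge\Lambda^{\gamma_2+2}$. For a suitable constant $C_1$ put $Y=(1+1/(C_1N))^J$, and assume

$$Y\min_b\omega_b\ge(\Lambda'/\Lambda)^{\gamma_2}. \tag{20}$$

Then the method makes all pivots up to $v_0$. On arrival, $D(f_J)\ge YD^*/C$ and

$$D_b\asymp\omega_bt\quad(b\in B_0)\qquad\text{for some } t\ge YD^*/C .$$

**Proof.** Only $f_i$ is improving at $w_i$, so (H3) is vacuous. Let $\theta_i,\tau_i$ refer to the pivot at $w_i$. By (19) and Lemma 2a,

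$$\theta_0\asymp D^*,\qquad \theta_1\ge\theta_0/4,\qquad \theta_i\le C\tau_{i-1}\quad(i\ge1).$$

At $w_i$ with $i\ge1$, each basic constraint other than $f_i,f_{i+1}$ has $D_b\ge s_b\tau_{i-1}/4$. Lemma 2d therefore applies with $W=CN$. The absolute value of the reduced cost of $f_{i+1}$ is smaller at $w_{i+1}$ than at $w_i$. Hence

$$\theta_{i+1}\ge\big(1+1/(C_1N)\big)\theta_i\qquad(1\le i\le J-2).$$

These bounds and Lemma 2a preserve (H2) with the threshold $\Lambda^{\gamma_2}$.

The last pivot needs the threshold $\Lambda'^{\gamma_2}$. Both $\tau_{J-2}$ and $\theta_{J-1}$ are at least $YD^*/C$. Every depth concerned is thus at least $YD^*/(C\Lambda)$, which suffices by (20).

Finally put $t=\sum_i\tau_i$. By Lemma 2a the final depths satisfy

$$\omega_bt/3\le D_b\le CD^*+C\omega_bt,\qquad D(f_J)\ge\tau_{J-1}/2 .$$

By (20), $D^*\le C\omega_bt$. Q.E.D.

The use of redundant constraints to move the centre is familiar from Deza, Nematollahi and Terlaky [15]. We need only polynomially many.

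**Lemma 8.** Suppose that the feasible set lies in a ball of radius $n^{O(1)}$ about the origin and has an $n^{O(1)}$-regular vertex. Let all slacks at $\bar x$ be at least $n^{-O(1)}$. Then one can add rational ballast constraints of total length $n^{O(1)}$ so that each ordinary slack at the new centre is within a factor $2$ of its value at $\bar x$.

**Proof.** Let $G_0$ be the function $G$ of the ordinary constraints. We have $\|\nabla G_0(\bar x)\|\le n^{O(1)}$. The basis of the regular vertex gives $\nabla^2G_0\succeq n^{-O(1)}I$ throughout the interior.

Take a rational approximation $a$ of $\nabla G_0(\bar x)$ and a large integer $R=n^{O(1)}$. Put $g_*=1+a^Tx/R$. If $\beta=1$, add $R$ copies of $g_*\ge0$. If $\beta\ne1$, add the single constraint $\sigma g_*\ge0$, where $\sigma>0$ is rational and $\sigma^{1-\beta}$ approximates $R$.

In both cases $G$ increases by $R'\,\Gamma(g_*)$ plus a constant, with $R'/R$ close to $1$. This term has gradient and Hessian

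$$-\frac{R'}R\,g_*^{-\beta}a,\qquad \frac{\beta R'}{R^2}\,g_*^{-1-\beta}aa^T .$$

The new constraints contribute at most $4\|a\|^2\|x^+-x\|^2/R$ to $\|\rho\|^2$. For large $R$ they are therefore ballast.

By the choice of $R$ and of the approximations, the displayed gradient equals $-\nabla G_0(\bar x)$ on the whole feasible set, up to any prescribed error $n^{-O(1)}$. Strong convexity of $G_0$ then places the new centre within any prescribed distance $n^{-O(1)}$ of $\bar x$. Q.E.D.

**Theorem 9.** For every $\beta>0$ there are linear programs $\mathcal Q_n$ of the form (1), with rational data of total binary length $n^{O(1)}$, which have the following property.

Let $\lambda\in(0,1)$ and $n\ge n_0(\beta,\lambda)$. Start the scaling method at the centre, or at any point whose slacks are within a factor $2$ of those at the centre. Choose the steps in any way satisfying (S). Then there is a nonoptimal vertex $\tilde v$ such that

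$$c^Tx^k>c^T\tilde v\qquad\text{for all } k\le2^n .$$

**Proof.**

**I. The program.** Extend $\mathcal P_0$ with $J_1=n^{12}$, using the weights (18) multiplied by $E^{-2Kn}$. Extend the result once more, with all weights equal to $1$ and $J_2=n^A$, where $A$ is fixed below. The dimension is $N=O(n^5)$. The path now consists of $J_2$ vertices from the second extension, then $J_1$ vertices from the first, and then the path of Section 4.

All vertices of the path have coordinates of size $n^{O(1)}$. Add a box of polynomial size whose slacks are at least $1$ on the path.

Each coefficient can be written with $n^{O(1)}+O(\log J_2)$ bits, where the exponent does not depend on $A$. By Cramer's rule, all vertices of the path are $\Lambda$-regular with $\Lambda=2^{n^{A_0}}\ge E^{2Kn}$, for a constant $A_0$ independent of $A$. We take $A_0$ large enough for each of the normalizations of $c$ used on the three parts of the path. Fix $A=A_0+6$.

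The first $J_2$ vertices are also $\Lambda_1$-regular for some $\Lambda_1=n^{O(1)}$ with $\Lambda_1\ge N^2$. Indeed, all gradients have polynomial norm, the nonbasic slacks are at least $1$, and by (19) the reduced costs lie between $3/4$ and $2$ in absolute value. The basis matrix is block diagonal. Its blocks are two $2\times2$ matrices of determinant $\pm1$, an identity matrix for the $z_e$, and a bidiagonal matrix with diagonal entries $\pm1$ and off-diagonal entries $-1/4$. Its inverse thus has polynomial norm.

**II. The centre.** Choose $\bar x$ near the first vertex, with all basic slacks equal to $\delta$ except that $f_1$ of the second extension equals $16\delta$. Here $\delta=n^{-O(1)}$ is so small that the other slacks are at least $1/2$ and $(64\delta)^{-\beta}\ge\Lambda_1^{\gamma_2+2}$. Add ballast by Lemma 8. The result is $\mathcal Q_n$. None of these choices depends on $\lambda$.

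At any permitted starting point, the ordinary slacks are within a factor $4$ of those at $\bar x$. So all basic depths are $\asymp\delta^{-\beta}$, and $D(f_1)\le D(f_0)$. By (19), conditions (H1) and (H2) hold with $k=f_0$ and $l=f_1$.

**III. The two polygons.** Apply Lemma 7 to the first $J_2$ vertices, with regularity parameters $\Lambda_1$ and $\Lambda$. Here $\ln Y\ge n^{A_0+1}/C$, so (20) holds. On arrival at the second polygon, its first two constraints and those of $B_0$ have depths $\asymp D^*$, for some $D^*\ge\Lambda^{\gamma_2+4}$. Conditions (H1) and (H2) hold, with the newly reached $h$ as $l$.

Apply Lemma 7 again, with both parameters equal to $\Lambda$. Now $\ln Y\ge n^7/C$, while the least weight is $E^{-2Kn-8}=2^{-O(n^6)}$. So (20) holds again. The method reaches $v_0$ with $D_b\asymp\omega_bt$ for the weights (18), where

$$t\ge E^{-2Kn}D^*/C\ge\Lambda^{\gamma_2+2}.$$

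Only polynomially many pivots have been made, so by (8) the basic depths are at most $2^{n^{O(1)}}$. All assumptions of Corollary 6 now hold, with four extra constraints. The method therefore follows the whole path.

**IV. The number of steps.** Let $v$, $\tilde v$, $v^*$ be the last three vertices of the path. More than $2^n$ pivots precede $v$, and each takes at least one step. At the iterate $x$ produced on arrival at $v$, (4) gives

$$|c^Tx-c^Tv|\le\Lambda^{2-\gamma_1/\beta}<\Lambda^{-2}\le c^Tv-c^T\tilde v .$$

Thus $c^Tx>c^T\tilde v>c^Tv^*$. All earlier iterates have larger objective values. Q.E.D.

**Remark.** Dikin's original rule $\|\rho\|=1$ is covered by writing every constraint twice. This changes neither the centre nor the search ray, and the step has $\|\rho\|=1/\sqrt2$ with respect to the single list.

**Remark.** In terms of the input length $L$, the bound is $2^{L^a}$ for some $a=a(\beta)>0$. We do not claim a bound $2^{\Omega(N)}$. The objective gap on the long part of the path is exponentially small relative to the initial gap. The theorem therefore concerns exact solution and high accuracy.

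## 6 The Role of the Step Length

For the logarithmic barrier, a sufficiently short step keeps the accumulated error harmless. The next statement is a primal counterpart of a result of Monteiro, Adler and Resende [16]. We include it to show that the first condition in (S) cannot be omitted from Theorem 9.

**Theorem 10.** Let $\beta=1$, let $x^0$ be the centre, and let every step have $\|\rho\|=\delta\le1/2$. Denote the optimal value by $\hat F$. Then for $1\le k\le1/(8m\delta^2)$,

$$c^Tx^k-\hat F\le\frac m\delta\Big(1+\frac\delta{\sqrt m}\Big)^{1-k}(c^Tx^0-\hat F).$$

**Proof.** By (3),

$$D_i^+=D_i+\alpha y_i+D_i\rho_i^2/(1-\rho_i).$$

Let $e_i^k\ge0$ be the sum of the last terms over the first $k$ steps, and let $t_k$ be the duration of these steps. Since $\sum_iD_i^0a_i=0$, we have

$$\sum_i(D_i^k-e_i^k)a_i=t_kc. \tag{21}$$

We claim that $e_i^k\le D_i^k/2$. Suppose that this holds for all $j<k$. By (21) and the decrease of the objective,

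$$\sum_i(D_i^j-e_i^j)g_i(x^k)\le\sum_i(D_i^j-e_i^j)g_i(x^j)\le m .$$

Hence $D_i^j\le2mD_i^k$, and so $e_i^k\le4mk\delta^2D_i^k\le D_i^k/2$. This proves the claim.

The vector $(D^k-e^k)/t_k$ is therefore dual feasible, which gives $c^Tx^k-\hat F\le m/t_k$.

The estimate $y$ minimizes $\sum_i(y_ig_i)^2$ subject to $\sum_iy_ia_i=c$. Comparison with (21) gives $\delta\le\alpha\sqrt m/t_k$, that is,

$$t_{k+1}\ge(1+\delta/\sqrt m)\,t_k .$$

At $x^0$, comparison with an optimal dual solution gives $t_1\ge\delta/(c^Tx^0-\hat F)$. The bound follows. Q.E.D.

**Remark.** Let $0<\epsilon\le1/2$, and take $\delta$ to be a small constant multiple of $1/(m^{3/2}\ln(m/\epsilon))$. Theorem 10 then reduces the gap by the factor $\epsilon$ in $O(m^2\ln^2(m/\epsilon))$ steps. On the programs $\mathcal Q_n$ with $\beta=1$, these very short steps thus reach in polynomially many iterations an accuracy for which every fixed step fraction needs more than $2^n$.
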